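# RATE INTERFERENCE IN PARTLY LINEAR TRANSFORMATION MODELS WITH CURRENT STATUS DATA AND MEDIAN-ZERO ERRORS

Claude

*Autonomous unpublished manuscript*

We study partly linear transformation models for current status data when the error has conditional median zero and an otherwise unknown, covariate-dependent distribution. In this model the rough component slows down every other component, including the finite-dimensional one, whatever estimator is used. Assume a regular bounded design, a linear margin condition, and a Lipschitz design density and response probability. If the transformation is monotone and the nonparametric effect has at least two derivatives, then the minimax rate for the regression parameter and the nonparametric effect is exactly $n^{-1/4}(\log n)^{-3/4}$, while that for the transformation is $n^{-1/4}$. No finite smoothness of the two functions restores the cube-root rate of maximum score estimation. When the Lipschitz condition is strengthened to a Hölder condition of order $\kappa\in(1,2]$, we find the joint minimax rate of the two regression components up to logarithms, and the value of $\kappa$ at which interference ends. Without a nonparametric effect, this value is $(1+\sqrt{17})/4$.

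*Key words and phrases.* Binary choice, current status data, maximum score, minimax rates, percolation, transformation models.

## 1. Introduction

Let an outcome $U$ depend on covariates $T\in\mathbb R$, $Z\in\mathbb R^d$ and $W\in[0,1]$ through

$$H(U)=T+\beta'Z+h(W)+e, \tag{1.1}$$

where $H$ is nondecreasing, $h$ is smooth, and both are unknown. The unit coefficient of $T$ fixes the scale. With current status data one observes only $X=(V,\Delta,T,Z,W)$, where $V$ is an examination time and $\Delta=\mathbf 1\{U\le V\}$.

Most work on (1.1) takes $e$ to be independent of the covariates with a known distribution, as in Huang's [8] treatment of the Cox model. Ma and Kosorok [15] showed that penalized likelihood then estimates $\beta$ efficiently. They obtained only the rate $n^{-1/3}$ for $h$, however smooth it is, and attributed this to interference from $H$. Cheng and Wang [4] reported the same effect for spline estimators. These results are upper bounds, so they do not show that interference is unavoidable. Indeed, van de Geer and Muro [23] proved that, under suitable design conditions, penalized least squares estimates each component of an additive model at its own rate.

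Ma and Kosorok also drew attention to robustness under misspecification and to the link with binary choice models. In that literature the standard robust assumption is

$$\operatorname{med}(e\mid T,Z,W)=0. \tag{1.2}$$

It lets the spread and shape of the survival curve vary with the covariates. When there are no unknown functions, Manski's [16] maximum score estimator converges at rate $n^{-1/3}$ [10]. With $\kappa$ derivatives of the response probability, the optimal rate is $n^{-\kappa/(2\kappa+1)}$ [6, 7]. Ou, Zeng and Cai [18] study the corresponding quantile model for current status data.

Our aim is to determine whether interference is real under (1.2). Semiparametric experience suggests that it is not, at least for $\beta$, and the closest earlier results agree. Krief [12] obtains fast rates for $\beta$ in a partly linear binary response model when enough derivatives exist. Chen and Gao [3] attain $n^{-\kappa/(2\kappa+1)}$ for integrals over upper contour sets of sufficiently smooth functions. Mukherjee, Banerjee and Ritov [17] give minimax bounds for a whole coefficient vector of growing dimension. To our knowledge, no earlier lower bound shows that a nuisance function slows down a fixed coefficient under (1.2).

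We obtain three results under the design and margin conditions of Section 2.

First, when the response probability and design density are Lipschitz, interference is complete. Let $\alpha$ be the smaller of the smoothness indices of $H$ and $h$, with monotonicity counting as one derivative. Then every component, including $\beta$, has minimax rate $n^{-\alpha/(3\alpha+1)}$ up to logarithms. The lower bound holds even if the design is known and its variables are independent.

Second, in the same setting, for monotone $H$ and for $h$ with at least two derivatives, the minimax rate for $\beta$ and $h$ is exactly $n^{-1/4}(\log n)^{-3/4}$. Thus a single regression coefficient is easier to estimate than the entire transformation by only a factor $(\log n)^{3/4}$.

Third, suppose that the response probability and design density are Hölder of order $\kappa\in(1,2]$, that $H$ is monotone, and that $h$ has $\nu\ge2$ derivatives. Then not knowing $H$ costs a power of $n$ in estimating $(\beta,h)$ if and only if $(2+1/\nu)\kappa^2<\kappa+2$.

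Several tools are borrowed. The lower bound uses the information-percolation idea [1, 19] of comparing noisy observations with erasures. Fourier and polynomial estimation of nonsmooth functionals is due to Lepski, Nemirovski and Spokoiny [14]; see also [2, 5]. Rates given by a power of a nuisance rate occur for smooth functionals in [11]. The hyperbolic truncation in Section 5.3 is in the spirit of [20], and estimation by pairwise comparisons goes back to Le Cam [13].

Section 2 gives the assumptions, and Section 3 gives benchmark rates. The interference bound is in Section 4, and the estimators that match it are in Section 5. All proofs are in Section 6.

## 2. The data and the model

### 2.1. Assumptions

We observe $n$ independent copies of $X$. Put $Y=2\Delta-1$ and, for $x=(v,t,z,w)$,

$$g(z,w)=\beta'z+h(w),\qquad \theta(x)=H(v)-t-g(z,w),\qquad \mu(x)=E[Y\mid x].$$

True values carry the subscript $0$ when needed. Let $\|\cdot\|_2$ be the norm of $L_2[0,1]$, $J_\nu(h)=\|h^{(\nu)}\|_2$ and $\|g\|=|\beta|+\|h\|_2$.

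For $\kappa\in[1,2]$, let $\|\cdot\|_{C^\kappa}$ be the Hölder norm in the variables $(v,t)$, maximized over $(z,w)$. For $\kappa=1$ it is the supremum norm plus the Lipschitz constant. For $\kappa>1$ we add the $(\kappa-1)$-Hölder constant of the gradient.

Fix $M\ge M_0$, where $M_0$ is a sufficiently large constant depending only on $d$. The design assumptions are as follows.

**A1.** $|Z|\le1$, the density of $W$ on $[0,1]$ takes values in $[M^{-1},M]$, and $E\operatorname{var}(Z\mid W)\ge M^{-1}I$.

**A2.** Given $(Z,W)$, the pair $(V,T)$ has a density $p$ on $[0,1]\times[-4,4]$ with values in $[M^{-1},M]$.

**A3.** $U$ and $V$ are independent given $(T,Z,W)$.

Let $s,\nu\in\{1,2,\ldots,\infty\}$, not both infinite. The model assumptions are (1.1), (1.2) and the following.

**B1.** $g$ belongs to the set $\mathcal G$ defined by $|\beta|\le1$, $\int h=0$, $\sup|h|\le1$ and $J_\nu(h)\le1$. The value $\nu=\infty$ means that $h$ is absent.

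**B2.** On $[0,1]$, $H$ is nondecreasing and $|H|\le1$. If $2\le s<\infty$, then also $J_s(H)\le1$. The value $s=\infty$ means that $H(v)=v/2$ up to an unknown intercept.

**B3.** $\mu(x)=\varrho(x)\theta(x)$ throughout the support, where $M^{-1}\le\varrho\le M$.

**C.** $\|\mu\|_{C^\kappa}\le M$ and $\|p\|_{C^\kappa}\le M$ on $[0,1]\times[-4,4]$.

Write $\mathcal P=\mathcal P(s,\nu,\kappa)$ for the resulting set of laws of $X$.

**Remark 1.** The numerical bounds keep the surface $\theta=0$ inside the range of $T$. For strictly increasing $H$, we have $\mu=2F(\theta\mid t,z,w)-1$, where $F$ is the conditional distribution function of $e$. The margin condition B3 then holds for some $M$ if the conditional densities of $e$ are uniformly bounded, and uniformly positive near zero.

We call $r_n$ an *upper rate* for a parameter $\vartheta$ if some estimator and some constant $C$ satisfy

$$\sup_{P\in\mathcal P}P(\|\hat\vartheta-\vartheta\|>Cr_n)\to0.$$

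We call $r_n$ a *lower rate* if, for some $c>0$,

$$\liminf_n\,\inf_{\hat\vartheta}\,\sup_{P\in\mathcal P}P(\|\hat\vartheta-\vartheta\|\ge cr_n)>0.$$

A *minimax rate* is both. The loss for $h$ and $H$ is $\|\cdot\|_2$. Below, $c$ and $C$ denote positive constants depending only on $(M,d,s,\nu,\kappa)$, and $n$ is large.

### 2.2. Examples

The following models satisfy B3 and C for some $M$ whenever $H$ and $p$ have finite $C^\kappa$ norms.

1. The Cox, proportional odds and probit models, after the error is centered at its median.
2. Their heteroscedastic versions $e=\sigma(T,Z,W)e_0$, where $\sigma$ is bounded away from zero and has finite $C^\kappa$ norm.
3. Models whose error law is a mixture of these, with covariate-dependent weights of finite $C^\kappa$ norm.

The case $s=\infty$ is partly linear median regression with current status data, a partly linear version of Manski's model.

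## 3. Maximum score estimation

Define

$$\delta_n(\alpha')=n^{-1/(2+1/\kappa+1/\alpha')},\qquad \alpha=\min\{s\vee\kappa,\ \nu\}.$$

The index $s\vee\kappa$ appears because of part (ii) of the next lemma.

**Lemma 1.** *For every law in $\mathcal P$:*

(i) *If $u\in\mathbb R$ and $D(z,w)=b'z+f(w)$ with $\int f=0$, then*
$$c(u^2+\|D\|^2)\le E\{u+D(Z,W)\}^2\le C(u^2+\|D\|^2).$$

(ii) $\|H_0\|_{C^\kappa}\le C$.

Put $\delta=\delta_n(\alpha)$ and let $G$ be the uniform distribution function on $[-1,1]$. Let $(\hat g,\hat H)$ maximize the smoothed score $\mathbb P_n\{YG(\theta/\delta^{1/\kappa})\}$ of [6] over a minimal $\delta$-net of the pairs $(g,H)$ occurring in $\mathcal P$. The net is taken in the norm $\|g\|+\|H\|_2$.

**Theorem 1.** *Benchmark rates: Assume A1–A3, B1–B3 and C.*

(i) *The estimator $(\hat g,\hat H)$ has upper rate $\delta_n(\alpha)$. For $\kappa=1$ this also holds without C.*

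(ii) *Lower rates are $\delta_n(\infty)$ for $\beta$, $\delta_n(\nu)$ for $h$ if $\nu<\infty$, and $\delta_n(s\vee\kappa)$ for $H$ if $s<\infty$.*

This theorem follows by standard methods, and it leaves the same kind of gap as [15]. Part (i) gives every component the rate of the roughest one, while part (ii) gives each component only its own rate.

## 4. Interference

**Theorem 2.** *Assume A1–A3, B1–B3 and C. Then*

$$a_n=\{n(\log n)^{2+1/\kappa}\}^{-\kappa/(2+1/\kappa+1/\alpha)}$$

*is a lower rate for $\beta$, for $h$ if $\nu<\infty$, and for $H$ if $s<\infty$. This remains true if the law of $(V,T,Z,W)$ is any fixed, known law satisfying the assumptions.*

Combining Theorems 1 and 2 gives the following.

**Corollary 1.** *Let $\kappa=1$ and $\alpha=\min(s,\nu)$. With or without C, each parameter listed in Theorem 2 has lower rate $(n\log^3n)^{-\alpha/(3\alpha+1)}$ and upper rate $n^{-\alpha/(3\alpha+1)}$. In particular, $\beta$ cannot be estimated at rate $n^{-1/3}$ uniformly over the model.*

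**Remark 2.** The proof constructs two mixtures of laws in $\mathcal P$ whose total variation distance tends to zero and whose values of $\beta$ differ by $ca_n$. Hence a confidence set for $\beta$ with uniform coverage $0.95$ has diameter at least $ca_n$ with probability at least $0.9-o(1)$ under some law in $\mathcal P$. For $\kappa=s=1$, the response probabilities used are uniformly within $C(\log n/n)^{1/4}$ of a single probit model.

**Remark 3.** The idea is to move the median by adding a small ripple to the response probability. Reversing the sign of $\beta$ shifts the ripple by half a period. The ripple is positioned relative to the nuisance function, so its phase cannot be read unless that function is known to within a period. In the proof, the phase is a parity of about $\log n$ hidden signs.

## 5. Sharp rates of convergence

In this section $s=1$ and $2\le\nu\le\infty$.

### 5.1. Overall strategy

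The construction uses two scales $a\le R$, specified below. Compute $(\hat g,\hat H)$ from half of the sample. The scale $R$ is chosen so that

$$\|\hat g-g_0\|+\|\hat H-H_0\|_2\le R \tag{5.1}$$

with probability tending to one, uniformly in $\mathcal P$. We condition on this half and assume (5.1).

From the other half we take disjoint subsamples with independent Poisson sizes, whose means total at most $n/4$. The probability of running out of observations tends to zero. We may therefore treat the subsamples as independent Poisson processes.

Let $\mathcal G_a\subset\mathcal G$ be a minimal $a$-net, and put $x_n=2\log|\mathcal G_a|+\log n$. For the choices of $a$ below, $x_n\le Ca^{-1/\nu}\log n$ by [22, Theorem 2.4]. The *candidates* are the points of $\mathcal G_a$ within $2R$ of $\hat g$. All of them lie within $3R$ of $g_0$, and one, $g^*$, lies within $a$ of $g_0$.

For distinct candidates put $\varphi_{g,g'}=(g-g')/\|g-g'\|$. We construct statistics $\hat\Gamma(g,\varphi)$ and choose a candidate

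$$\tilde g\in\arg\min_g\max_{g'\ne g}\hat\Gamma(g,\varphi_{g,g'}).$$

Suppose that, for some $\eta\ge a$,

$$\begin{aligned}
\hat\Gamma(g^*,\varphi_{g^*,g'})&\le C\eta&&\text{for all }g'\ne g^*,\\
\hat\Gamma(g,\varphi_{g,g^*})&\ge c\|g-g_0\|-C\eta&&\text{whenever }\|g-g_0\|\ge C\eta.
\end{aligned}\tag{5.2}$$

Comparing the criterion at $\tilde g$ and at $g^*$ then gives $\|\tilde g-g_0\|\le C\eta$.

The statistics are based on the functions

$$\Lambda^\varphi(v,y)=E[\varphi(Z,W)\,(\mu p)(v,y-g(Z,W),Z,W)],\qquad \Lambda=\Lambda^1,$$

defined for each candidate $g$ on $[0,1]\times[-2,2]$. For a subset $B$ of this rectangle,

$$E[Y\varphi(Z,W)\,\mathbf 1\{(V,T+g(Z,W))\in B\}]=\int_B\Lambda^\varphi .$$

Uniformity over candidates comes from clipping.

**Lemma 2.** *Let $B_i$ be independent with $\sum_iEB_i^2\le\Sigma^2$. Clip each $B_i$ to $[-\Sigma/\sqrt{x_n},\Sigma/\sqrt{x_n}]$. With probability at least $1-2e^{-x_n}$, the clipped sum is within $4\Sigma\sqrt{x_n}$ of $\sum_iEB_i$.*

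By the choice of $x_n$, this bound holds simultaneously for all pairs of candidates with probability tending to one.

### 5.2. The Lipschitz case

Let $\kappa=1$. Let $m=2^\ell$ be the largest power of two not exceeding $\varepsilon\log n$, where $\varepsilon$ is a small constant. Put

$$R=1/\lceil(n/m)^{1/4}\rceil,\qquad a=R/m.$$

Then (5.1) follows from Theorem 1.

Tile the $(v,y)$-plane with coarse squares of side $R$, and divide these dyadically into fine squares of side $a$. Let $\bar H_i$ be the average of $\hat H$ over the $i$th coarse column above $[0,1]$. Let $\mathcal Q_i$ consist of the fine squares in those coarse squares of column $i$ that meet $\{|y-\bar H_i|\le mR\}$.

Put $K_0(y)=\{\sin(y/4)/(y/4)\}^4$ and $K(y)=\{K_0(y)+K_0(y/\sqrt2)\}/2$. Then $0<K(y)\le C(1+|y|)^{-4}$, and $K(y)=\int e^{\mathrm i\omega y}\pi(d\omega)$ for a probability measure $\pi$ on $[-1,1]$. Writing $\Lambda^\varphi(Q)$ for the average of $\Lambda^\varphi$ over $Q$, our target is

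$$\Gamma(g,\varphi)=a\sum_i\sum_{Q\in\mathcal Q_i}K\{\Lambda(Q)/a\}\,\Lambda^\varphi(Q). \tag{5.3}$$

The noise in a direct estimate of $\Lambda(Q)$ is much larger than $a$. We therefore estimate the weight $K\{\Lambda(Q)/a\}$ one scale at a time. Let $Q_0\supset\cdots\supset Q_\ell=Q$ be the dyadic ancestors of $Q$, and set

$$\iota_B(X)=\frac{Y\mathbf 1\{(V,T+g(Z,W))\in B\}}{|B|},\qquad f_0=\iota_{Q_0},\qquad f_j=\iota_{Q_j}-\iota_{Q_{j-1}}.$$

Take Poisson samples $\mathcal X_j$ of mean size $n_j=2^{-j}n/16$, and form the polynomials

$$\Pi_j(\zeta)=\prod_{X\in\mathcal X_j}\{1+\zeta f_j(X)/n_j\},\qquad 0\le j\le\ell.$$

Since $\Lambda$ is Lipschitz, $|Pf_j|\le M_1R2^{-j}$ for $j\ge1$, where $M_1$ depends only on $M$. For $j\ge1$, let $\tilde\Pi_j$ be $\Pi_j$ truncated at degree $m_j=\lceil6M_1m2^{-j}\rceil+6\ell$. Define

$$\hat K(Q)=\operatorname{Re}\int\Pi_0(\mathrm i\omega/a)\prod_{j=1}^\ell\tilde\Pi_j(\mathrm i\omega/a)\,\pi(d\omega).$$

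Let $\hat\Lambda^\varphi(Q)$ be $8/n$ times the sum of $\varphi\iota_Q$ over a further Poisson sample of mean size $n/8$. Finally, $\hat\Gamma$ is the clipped sum of

$$B_i=a\sum_{Q\in\mathcal Q_i}\hat K(Q)\hat\Lambda^\varphi(Q),$$

with $\Sigma$ given by (6.9) below.

**Theorem 3.** *Exact rate: Assume A1–A3, B1–B3 and C, with $\kappa=s=1$ and $2\le\nu\le\infty$. The minimax rate for $\beta$, and for $h$ if $\nu<\infty$, is*

$$n^{-1/4}(\log n)^{-3/4}.$$

*It is attained by $\tilde g$ when $\varepsilon$ is small enough. The minimax rate for $H$ is $n^{-1/4}$.*

### 5.3. Smoother response probabilities

Let $1<\kappa\le2$, and put

$$b=n^{-1/(2\kappa+2)},\qquad \tau=b^\kappa\vee\delta_n(\nu)^{1/\kappa},\qquad a=\tau^\kappa,\qquad R=Cb^\kappa,$$

with $C\ge1$ large enough for (5.1). Since $\kappa\le\nu$, we have $b^\kappa\le\tau\le b$. Write $\dot\Lambda^\varphi=-\partial_y\Lambda^\varphi$ and $I=[1/4,3/4]$. The target is now

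$$\Gamma(g,\varphi)=\int_I(\Lambda^\varphi\dot\Lambda-\Lambda\dot\Lambda^\varphi)(v,\hat H(v))\,dv. \tag{5.4}$$

Fix a smooth even probability density supported in $[-1,1]^2$, and let $k_\rho$ be its rescaling to bandwidth $\rho$. Put $\rho_j=2^{-j}b$, $k^{(0)}=k_b$ and $k^{(j)}=k_{\rho_j}-k_{\rho_{j-1}}$. Let $A_j^\varphi(v)$ and $\dot A_j^\varphi(v)$ be the values at $(v,\hat H(v))$ of $k^{(j)}*\Lambda^\varphi$ and $-(\partial_yk^{(j)})*\Lambda^\varphi$.

Both are linear functionals of $\Lambda^\varphi$, so they have unbiased kernel estimators. We estimate the $A$'s from one Poisson sample of mean size $n/8$ and the $\dot A$'s from another. Put $\sigma_0=1$, $\sigma_l=\rho_l^{\kappa-1}$ for $l\ge1$, and

$$\mathcal I=\{(j,l):\rho_j^\kappa\sigma_l\ge a\}.$$

Partition $I$ into intervals $I_i$ with lengths in $[2b,4b]$. Let $B_i$ be the result of substituting the estimators into

$$\sum_{(j,l)\in\mathcal I}\int_{I_i}(A_j^\varphi\dot A_l^1-A_j^1\dot A_l^\varphi)\,dv.$$

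Let $\hat\Gamma$ be the clipped sum of the $B_i$, with $\Sigma^2=C\log^4n/(n\tau)$.

**Theorem 4.** *Phase transition: Assume A1–A3, B1–B3 and C, with $s=1$, $1<\kappa\le2$ and $2\le\nu\le\infty$. Let*

$$r_n=\delta_n(\nu)\vee n^{-\kappa^2/(2\kappa+2)}.$$

*Then $\tilde g$ has upper rate $r_n\log^3n$, and $r_n/\log^2n$ is a lower rate for $g$. The second term of $r_n$ exceeds the first by a power of $n$ exactly when*

$$(2+1/\nu)\kappa^2<\kappa+2. \tag{5.5}$$

*If (5.5) holds, or if $\nu=\infty$, the same two bounds hold for $\beta$ alone.*

For $\nu<\infty$, Theorem 1 with $s=\infty$ shows that $\delta_n(\nu)$ is the minimax rate when the transformation is known. For $\nu=\infty$, Horowitz's rate $n^{-\kappa/(2\kappa+1)}$ is attainable up to logarithms with $H$ unknown if and only if $\kappa\ge(1+\sqrt{17})/4$.

**Remark 4.** These estimators use $M$, $\nu$ and $\kappa$, and they search over large nets. They establish what is attainable and are not proposed as practical algorithms. When $\nu<\infty$ and (5.5) fails, Theorem 4 determines the rate for $h$ up to logarithms, but it does not determine the separate rate for $\beta$.

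## 6. Proofs

**Proof of Lemma 1.** The upper bound in (i) is immediate from A1. Let $E_0=E(u+D)^2$. Conditioning on $W$ gives $E_0\ge|b|^2/M$. Also,

$$u^2+\|f\|_2^2\le M\,E\{u+f(W)\}^2\le2M(E_0+|b|^2).$$

This proves (i).

For (ii), fix $(z,w)$ and put $t=H_0(v)-g_0(z,w)$. Then $\mu(v,t,z,w)=0$, so

$$|H_0(v')-H_0(v)|\le M|\mu(v',t,z,w)|\le M^2|v'-v|.$$

If $\kappa>1$, B3 gives $|\partial_t\mu|\ge1/M$ on the zero set of $\mu$. By the implicit function theorem, $H_0'=-\partial_v\mu/\partial_t\mu$ along that set, and this ratio is $(\kappa-1)$-Hölder. $\square$

**Proof of Lemma 2.** Clipping changes the sum of the means by at most $(\sqrt{x_n}/\Sigma)\sum_iEB_i^2\le\Sigma\sqrt{x_n}$. By Bernstein's inequality, the clipped sum is within $(\sqrt2+2/3)\Sigma\sqrt{x_n}$ of its mean with probability at least $1-2e^{-x_n}$. $\square$

All lower bounds use the next construction. Fix three infinitely differentiable functions on $\mathbb R$:

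- a nondecreasing $\lambda$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$;
- a cutoff $\chi$ with values in $[0,1]$, equal to $1$ on $[-1/2,1/2]$ and to $0$ outside $[-1,1]$;
- a wave $S$ with $|S|\le1$, $S=1$ on $[-1/2,1/2]$ and $S(y+2)=-S(y)$.

Let $\Phi$ be the standard normal distribution function. Through the proof of Theorem 2, $u=v/2-t$.

**Lemma 3.** *There is a constant $\varepsilon_0\in(0,1/4]$ with the following property. Let $0<\delta\le\rho\le1$, and let $\gamma$ be one of the functions $z_1$, $w-1/2$, $\sin v$. Let $a\in\mathbb R$ and a function $f(v,z,w)$, smooth in $v\in\mathbb R$, satisfy*

$$\sup|f|\le\varepsilon_0\rho^\kappa,\qquad\|f\|_{C^\kappa}\le\varepsilon_0,\qquad|a|\le\varepsilon_0\delta^\kappa.$$

*Define*

$$\theta=u+f-a\gamma,\qquad \psi=u+\chi(u/\rho)\{f-a\gamma S((u+f)/\delta)\}. \tag{6.1}$$

*Suppose that $\theta=H(v)-t-g(z,w)$, where $(g,H)$ satisfies B1–B2 and $H$ is strictly increasing. Then any admissible design, together with $P(\Delta=1\mid x)=\Phi(\psi(x))$, defines a law in $\mathcal P$ with parameters $(g,H)$.*

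**Proof.** Take norms over $(v,t)\in\mathbb R^2$. We have $\|\chi(u/\rho)\|_{C^\kappa}\le C\rho^{-\kappa}$ and $\|S((u+f)/\delta)\|_{C^\kappa}\le C\delta^{-\kappa}$. The product inequality

$$\|f_1f_2\|_{C^\kappa}\le C(\|f_1\|_\infty\|f_2\|_{C^\kappa}+\|f_1\|_{C^\kappa}\|f_2\|_\infty)$$

therefore gives $\|\psi-u\|_{C^\kappa}\le C\varepsilon_0$. Choose $\varepsilon_0$ so that this is at most $1/4$. Then $\partial_v\psi\ge1/4$ and $-\partial_t\psi\in[3/4,5/4]$.

Where $\theta=0$, we have $|u+f|\le|a|\le\delta/2$ and $|u|\le2\varepsilon_0\rho\le\rho/2$. At such points the factors $S$ and $\chi$ in (6.1) equal one, so $\psi=\theta=0$. Integrating in $t$ shows that $\psi/\theta\in[3/4,5/4]$ elsewhere. Hence $\mu=2\Phi(\psi)-1$ satisfies B3 and C with an absolute constant, which is at most $M_0$.

Let $N$ be standard normal and independent of the design, and define $U$ by $\psi(U,T,Z,W)=N$. Then A3 holds and $P(U\le v\mid t,z,w)=\Phi(\psi)$. The error $e=\theta(U,T,Z,W)$ has the sign of $N$, so (1.2) holds. $\square$

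**Proof of Theorem 1.** (i) The net has log-cardinality at most $C\delta^{-1/\alpha}$. This follows from Lemma 1(ii) and the entropy bounds for Hölder, monotone and Sobolev classes ([24, Theorems 2.7.1 and 2.7.5] and [22, Theorem 2.4]).

Put $b=\delta^{1/\kappa}$, $\mathbb S(\theta)=P\{YG(\theta/b)\}$ and $d(\theta)=\|g-g_0\|+\|H-H_0\|_2$. Fix $(v,z,w)$ and write $y=H(v)-g(z,w)$, with true value $y_0$. The derivative of $\int(\mu p)\,G((y-t)/b)\,dt$ in $y$ is the average of $\mu p$ over $t\in[y-b,y+b]$. This average equals $\bar\varrho\,(y_0-y)+O(\delta)$ for some $\bar\varrho\in[M^{-2},M^2]$. For $\kappa>1$ this follows from C, B3 and Taylor's theorem. For $\kappa=1$ it follows from A2 and B3 alone.

Integrating and using Lemma 1(i), we obtain

$$c\,d(\theta)^2-C\delta\,d(\theta)\le\mathbb S(\theta_0)-\mathbb S(\theta)\le C\,d(\theta)^2+C\delta\,d(\theta).$$

Let $\theta^*$ be a net point with $d(\theta^*)\le\delta$, and let $d(\theta)\ge C_1\delta$ with $C_1$ large. The variable $Y\{G(\theta/b)-G(\theta^*/b)\}$ is bounded by one, has mean at most $-c\,d(\theta)^2$, and has variance at most $C\,d(\theta)^2/b$. By Bernstein's inequality, its sample mean is nonnegative with probability at most

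$$\exp\{-cnb\,d(\theta)^2\}\le\exp(-cC_1^2\delta^{-1/\alpha}).$$

A union bound proves (i).

(ii) Use Lemma 3 with $a=0$ and $\rho=C\delta^{1/\kappa}$. If $|f|\le C\delta$, the Kullback–Leibler divergence of the sample from the case $f=0$ is at most $Cn\rho\delta^2$.

For $H$ take $q=v$ and $\alpha'=s\vee\kappa$. For $h$ take $q=w$ and $\alpha'=\nu$. Put

$$L=\lceil\delta_n(\alpha')^{-1/\alpha'}\rceil,\qquad\delta=c_1L^{-\alpha'},\qquad f=\delta\sum_{k=0}^{L-1}\xi_k\lambda''(Lq-k),\qquad\xi\in\{0,1\}^L.$$

For small $c_1$ these functions are admissible, and the divergences are at most $Cc_1^2L$. The Varshamov–Gilbert bound provides at least $2^{L/8}$ of them with pairwise $L_2$ distances at least $c\delta$. Fano's inequality [21, Lemma 2.9 and Theorem 2.5] gives the claim.

For $\beta$, compare $f=0$ with $f=\delta z_1$, where $\delta=\delta_n(\infty)$. The divergence is bounded, so the two-point bound [21, Theorem 2.2] applies. $\square$

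**Proof of Theorem 2.** Fix an admissible design. Let $q=v$ if $s\vee\kappa\le\nu$, and $q=w$ otherwise. For the function with argument $q$, the claim follows from the proof of Theorem 1(ii), because $a_n\le\delta_n(\alpha)$. For the other parameters we use $\gamma=z_1$ for $\beta$, $\gamma=w-1/2$ for $h$, and $\gamma=\sin v$ for $H$.

*Step 1: the priors.* Let $m=\lceil\log n\rceil$ and $\epsilon=10^{-3}$. For an integer $L$ put

$$b=1/L,\quad\delta=c_1b^\alpha,\quad\rho=(2m\delta/\varepsilon_0)^{1/\kappa},\quad a=\varepsilon_0\delta^\kappa,\quad N=4M^2nb\rho.$$

Take the least $L$ for which

$$m^2\delta^2N\le\epsilon^2. \tag{6.2}$$

Then $nm^{2+1/\kappa}\delta^{2+1/\kappa+1/\alpha}\asymp1$. Hence $a\asymp a_n$, $L\le n$, and $N$ exceeds a positive power of $n$.

For $-m\le l<L$ define the windows $\lambda_l(q)=\lambda(q/b-l)-\lambda(q/b-l-m)$. Let $\sigma$ and the $\xi_l$ be independent uniform signs, and put

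$$f_\xi=\delta\sum_l\xi_l\lambda_l.$$

On the column $I_k=[kb,(k+1)b)$, where $0\le k<L$,

$$f_\xi/\delta=\xi_{k-m}\lambda_{k-m}+\xi_k\lambda_k+\sum_{k-m<l<k}\xi_l. \tag{6.3}$$

We have $|f_\xi|\le2m\delta$ and $|f_\xi^{(j)}|\le C_j\delta b^{-j}$ for $j\ge1$. For small $c_1$, Lemma 3 therefore applies with $f=f_\xi$ and with $\sigma a$ in place of $a$. When $q=w$, the constant $\int_0^1 f_\xi$ is assigned to $H$, so that $h$ is centered.

The parameter of interest differs by at least $ca$ between any law with $\sigma=1$ and any law with $\sigma=-1$. For $H$ this holds because $\sin v$ is not constant. It suffices to show that the two mixture laws of the sample, given $\sigma=1$ and given $\sigma=-1$, have total variation distance tending to zero.

*Step 2: Gaussian observations.* The number of observations with $q_i\in I_k$ and $|u_i|\le\rho$ is binomial with mean at most $N/2$. With probability tending to one, it is at most $N$ for every $k$. Condition on such a design, and write $\chi_i=\chi(u_i/\rho)$.

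By (6.1), we may generate $\Delta_i=\mathbf 1\{u_i+Y_i'+Y_i''\ge0\}$, where

$$Y_i'=\chi_if_\xi(q_i)+N_i',\qquad Y_i''=-\sigma a\gamma_i\chi_iS\{(u_i+f_\xi(q_i))/\delta\}+N_i'',$$

and all noise variables are independent $N(0,1/2)$.

The mean of $Y'$ is $A\xi$, where $A_{il}=\delta\chi_i\lambda_l(q_i)\ge0$. The row sums of $A$ are at most $(m+1)\delta$, and its column sums are at most $(m+1)N\delta$. By (6.2), its operator norm is at most $2\epsilon$.

Let $\Xi_l$ be independent $N(\xi_l,(3\epsilon)^{-2})$ variables. Adding independent Gaussian noise with covariance $I/2-(3\epsilon)^{-2}AA'\ge0$ to $A\Xi$ reproduces the law of $Y'$. Thus $(\Xi,Y'')$ is at least as informative as the data.

*Step 3: erasures.* By (6.3) and $S(y+2)=-S(y)$, the law of $(Y_i'':q_i\in I_k)$ depends on $(\sigma,\xi)$ only through the state

$$s_k=\Big(\xi_{k-m},\ \xi_k,\ \sigma\prod_{k-m<l<k}\xi_l\Big).$$

The mean of this vector has norm at most $a\sqrt N\le\epsilon$. Each of its eight possible densities is therefore within $\epsilon$ of the centered one in total variation. Consequently, their pointwise minimum has mass at least $1-8\epsilon$. The same bound holds for the minimum of the two possible densities of $\Xi_l$.

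Each of these observations can thus be generated by drawing, with probability $1-8\epsilon$, from a law that does not depend on its state. The observations are independent given $(\sigma,\xi)$. It follows that the following experiment is at least as informative as $(\Xi,Y'')$: each $\xi_l$ and each $s_k$ is independently revealed with probability $8\epsilon$, and is otherwise erased. The erasure pattern is independent of $(\sigma,\xi)$.

*Step 4: percolation.* Call an integer $k$ *closed* if $\xi_k$ or $s_k$ exists and is revealed, and *open* otherwise. Integers are closed independently, each with probability at most $16\epsilon$. Identify $k=im+j$ with the site $(i,j)$ of the rectangle

$$\{-1,\ldots,\lceil L/m\rceil\}\times\{0,\ldots,m-1\}.$$

We use planar duality for site percolation [9, Chapter 2]. Either an open nearest-neighbor path joins the sides $i=-1$ and $i=\lceil L/m\rceil$, or a closed path, with diagonal steps allowed, joins the sides $j=0$ and $j=m-1$. A path of the second kind contains at least $m$ distinct sites. Its existence therefore has probability at most

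$$(L+3)\,8^m(16\epsilon)^m\le(n+3)e^{-2m}\to0.$$

With probability tending to one, there is thus a self-avoiding path of open integers, with steps $\pm1$ or $\pm m$, from a negative integer to an integer at least $L$. Choose one as a function of the erasure pattern, and stop it when it first reaches $[L,\infty)$. Let $\mathcal F$ be the set of $l$ for which $\{l,l+m\}$ is a step of the path.

Consider the map that reverses $\sigma$ and every $\xi_l$ with $l\in\mathcal F$. It changes no revealed $\xi_l$, since the members of $\mathcal F$ are open.

Now let $s_k$ be revealed. The path avoids $k$, so neither $k$ nor $k-m$ belongs to $\mathcal F$. The path crosses $k$ an odd number of times, and it can do so only by steps of length $m$. Hence $\mathcal F$ contains an odd number of indices in $(k-m,k)$. The product in $s_k$ changes sign together with $\sigma$, so $s_k$ is unchanged.

The map preserves the prior and all revealed values, and it reverses $\sigma$. Given such an erasure pattern, the revealed values therefore have the same law under $\sigma=1$ and $\sigma=-1$. The total variation distance between the two mixtures tends to zero. $\square$

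In the remaining proofs, $g$ is a candidate, $D=g-g_0$ and $u=H_0(v)-y$. By A2 and B3,

$$\Lambda^\varphi(v,y)=E[\varphi\,\varrho\,(u+D)]\quad\text{for some }\varrho\text{ with values in }[M^{-2},M^2]. \tag{6.4}$$

**Proof of Theorem 3.** The lower rates and the statement about $H$ follow from Theorems 1 and 2. Since $a\asymp n^{-1/4}(\log n)^{-3/4}$, it remains to prove (5.2) with $\eta=a$. The constants below do not depend on $\varepsilon$.

*Step 1: three inequalities.* Equation (6.4) gives $|\Lambda^\varphi|\le C\|\varphi\|(|u|+\|D\|)$ for $\varphi$ in the span of $\mathcal G$. It also gives $|u|\le C(|\Lambda|+\|D\|)$, and shows that $\Lambda$ has the sign of $u$ when $|u|>C\|D\|$. By Lemma 1(i),

$$\Lambda^D+u\Lambda=E[\varrho(u+D)^2]\ge c(u^2+\|D\|^2),$$

so $\Lambda^D\ge c\|D\|^2-C\Lambda^2$. Use this bound when $|\Lambda|\le\|D\|$. When $|\Lambda|>\|D\|$, use $|\Lambda^D|\le C\|D\||\Lambda|$ instead. In both cases,

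$$\Lambda^D/\|D\|\ge c\|D\|-C|\Lambda|.$$

Moreover, $\varphi_{g,g^*}$ is within $2a/\|D\|$ of $D/\|D\|$.

The functions $u$, $\Lambda$ and $\Lambda^\varphi$, for $\|\varphi\|=1$, are $C$-Lipschitz. Let $u_Q$ be the value of $u$ at the center of a fine square $Q$. The preceding bounds give

$$|\Lambda^\varphi(Q)|\le C(|u_Q|+\|D\|+a),\qquad|u_Q|\le C(|\Lambda(Q)|+\|D\|+a), \tag{6.5}$$

and, for $\varphi=\varphi_{g,g^*}$ and $\|D\|\ge2a$,

$$\Lambda^\varphi(Q)\ge c\|D\|-C(|\Lambda(Q)|+a). \tag{6.6}$$

*Step 2: the target (5.3) satisfies (5.2).* There are $1/a$ fine columns. Within each, the values $u_Q$ have spacing $a$.

If $g=g^*$, then (6.5) bounds each term of (5.3), including the factor $a$, by $Ca^2(1+|u_Q|/a)^{-3}$. Summing gives $|\Gamma|\le Ca$.

Next let $\|D\|\ge C_1a$ with $C_1$ large, and let $\varphi=\varphi_{g,g^*}$. By (6.6), there is $c_2>0$ such that $\Lambda^\varphi(Q)\ge c\|D\|$ whenever $|\Lambda(Q)|\le c_2\|D\|$. On every other square, (6.5) gives $|u_Q|+\|D\|\le C|\Lambda(Q)|$. The corresponding term is at most $Ca^5(|u_Q|+\|D\|)^{-3}$ in absolute value, and these terms total at most $Ca$.

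Let $e_i$ be the supremum of $|\bar H_i-H_0|$ over coarse column $i$. By (5.1) and Lemma 1(ii),

$$\sum_ie_i^2\le CR. \tag{6.7}$$

At least half of the $1/R$ coarse columns therefore have $e_i\le CR$. In these columns $\Lambda$ has opposite signs at $y=\bar H_i\pm mR$, because $\|D\|\le3R$ and $m\to\infty$. Hence at least $1/(2a)$ of the squares in (5.3) contain a zero of $\Lambda$.

Each such square has $|\Lambda(Q)|\le Ca\le c_2\|D\|$ and contributes at least $ca\|D\|$. Thus $\Gamma\ge c\|D\|-Ca$.

*Step 3: the weights.* The generating functional of a Poisson process gives

$$E\Pi_j(\zeta)=e^{\zeta Pf_j},\qquad E|\Pi_j(\zeta)|^2=\exp\{2\operatorname{Re}\zeta\,Pf_j+|\zeta|^2Pf_j^2/n_j\}. \tag{6.8}$$

Thus $E\tilde\Pi_j$ is the Taylor polynomial of $e^{\zeta Pf_j}$ of degree $m_j$. At $\zeta=\mathrm i\omega/a$, the exponent is purely imaginary and has modulus at most $m_j/6$. The remainder is therefore at most $2^{-m_j}\le m^{-6}$. Since $\sum_jPf_j=\Lambda(Q)$, independence gives

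$$|E\hat K(Q)-K\{\Lambda(Q)/a\}|\le(1+m^{-6})^\ell-1\le Cm^{-5}.$$

For the second moment, note that $Pf_j^2\le C4^j/R^2$ and $(na^2R^2)^{-1}\le16m$. By (6.8), $E|\Pi_0(\mathrm i\omega/a)|^2\le e^{Cm}$.

For $j\ge1$ write $\Pi_j(\zeta)=\sum_kb_k\zeta^k$. Parseval's identity on the circle $|\zeta|=4^{-j}/a$, together with (6.8), gives

$$\sum_k(4^{-j}/a)^{2k}Eb_k^2\le\exp(Cm2^{-j}).$$

By the Cauchy–Schwarz inequality,

$$E|\tilde\Pi_j(\mathrm i\omega/a)|^2\le2\cdot16^{jm_j}\exp(Cm2^{-j}).$$

Now $\sum_jjm_j\le C(m+\ell^3)\le Cm$. Jensen's inequality and independence therefore give $E\hat K(Q)^2\le e^{Cm}$.

*Step 4: conclusion.* The estimator $\hat\Lambda^\varphi(Q)$ is unbiased and independent of $\hat K(Q)$. Its variance is at most $C/(na^2)\le CmR^2$. For $Q\in\mathcal Q_i$, (6.5) gives $|\Lambda^\varphi(Q)|\le C(mR+e_i)$. Also $|\mathcal Q_i|\le Cm^3$, and $\sum_ie_i\le C$ by (6.7). Hence

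$$\Big|\sum_iEB_i-\Gamma\Big|\le Cam^{-2}\sum_i(mR+e_i)\le Ca.$$

By Minkowski's inequality and (6.7),

$$\sum_iEB_i^2\le Ca^2m^6e^{Cm}\sum_i(mR+e_i)^2\le e^{C_0m}a^3=:\Sigma^2. \tag{6.9}$$

The $B_i$ are independent, because they use Poisson points in disjoint ranges of $V$. Choose $\varepsilon\le1/(10C_0)$. Since $\nu\ge2$ and $a\le n^{-1/4}$,

$$\Sigma\sqrt{x_n}\le Cn^{1/20}a^{5/4}\sqrt{\log n}=o(a).$$

By Lemma 2, with probability tending to one, $|\hat\Gamma-\Gamma|\le Ca$ for all pairs of candidates. Together with Step 2, this proves (5.2). $\square$

**Proof of Theorem 4.** Here $\alpha=\kappa$ and $a=r_n$. The lower rates follow from Theorem 1(ii) and Theorem 2, in which the power of $\log n$ is $\kappa(2\kappa+1)/(2\kappa+2)\le2$. Comparing exponents gives (5.5). It remains to prove (5.2) with $\eta=a\log^3n$.

*Step 1: the target (5.4).* For fixed $(v,z,w)$, regard $\mu p$ as a function of $\theta_0$. It vanishes at zero, where its derivative $\varrho_0$ lies in $[M^{-2},M^2]$. For $\varphi=1$ or $\|\varphi\|=1$, condition C and Taylor's theorem give

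$$\begin{aligned}
\Lambda^\varphi&=E[\varphi\varrho_0(u+D)]+O(|u|^\kappa+\|D\|\,\|D\|_\infty^{\kappa-1}),\\
\dot\Lambda^\varphi&=E[\varphi\varrho_0]+O(|u|^{\kappa-1}+\|D\|^{\kappa-1}).
\end{aligned}$$

The set $\mathcal G$ is compact in the supremum norm and $\|D\|\le3R$, so $\|D\|_\infty\to0$ uniformly. At $y=\hat H(v)$, (5.1) gives $\int_I|u|^\kappa dv\le R^\kappa\le Ca$. The terms linear in $u$ cancel in (5.4), leaving

$$\Gamma=\int_I\{E\varrho_0\,E[\varrho_0\varphi D]-E[\varrho_0\varphi]\,E[\varrho_0D]\}\,dv+O(a)+o(\|D\|).$$

The integrand equals $\tfrac12E[\varrho_0\varrho_0'(\varphi-\varphi')(D-D')]$, where primes denote evaluation at an independent copy of $(Z,W)$. Its absolute value is at most $C\|\varphi\|\|D\|$. For $\varphi=D/\|D\|$, it is at least $c\operatorname{var}(D)/\|D\|\ge c\|D\|$, by Lemma 1(i). Since $\varphi_{g,g^*}$ is within $2a/\|D\|$ of $D/\|D\|$, the target $\Gamma$ satisfies (5.2) with $\eta=a$.

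*Step 2: truncation bias.* Along $y=\hat H(v)$ we have $\Lambda^\varphi=\sum_jA_j^\varphi$ and $\dot\Lambda^\varphi=\sum_l\dot A_l^\varphi$. Moreover,

$$\|A_j^\varphi\|_{L_2(I)}\le C\rho_j^\kappa,\qquad\sup_I|\dot A_l^\varphi|\le C\sigma_l. \tag{6.10}$$

The second bound, and the first for $j\ge1$, follow from C and the symmetry of the kernel. The first bound for $j=0$ also uses (5.1) and (6.4).

The sequence $\sigma_l$ decreases at least geometrically. For fixed $j$, the pairs $(j,l)\notin\mathcal I$ therefore contribute at most $C\min(a,\rho_j^\kappa)$. Summing over $j$ gives

$$\Big|\sum_iEB_i-\Gamma\Big|\le Ca\log n.$$

*Step 3: second moments.* Let $(j,l)\in\mathcal I$. Then $\rho_j\ge\tau$. Also $\rho_l\ge\tau$, since for $l\ge1$ we have $\rho_l^{\kappa-1}\ge\tau^\kappa/b^\kappa\ge\tau^{\kappa-1}$. In particular, $|\mathcal I|\le C\log^2n$.

The estimator of $A_j^\varphi(v)$ has variance at most $C/(n\rho_j^2)$, and its values at points more than $4\rho_j$ apart are independent. For $\dot A_l^\varphi(v)$ the corresponding quantities are $C/(n\rho_l^4)$ and $4\rho_l$.

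Write each estimator as its mean plus its error, and integrate the product of the two estimators over $I_i$. By (6.10) and the independence of the two samples, the second moments of these integrals sum over $i$ to at most

$$C\left\{b^{2\kappa+1}+\frac1{n\rho_j}+\frac{b^{2\kappa}}{n\rho_l^3}+\frac{\rho_j\wedge\rho_l}{n^2\rho_j^2\rho_l^4}\right\}. \tag{6.11}$$

The first three terms are at most $1/(n\tau)$, because $nb^{2\kappa+2}=1$ and $b^\kappa\le\tau\le b$. So is the fourth when $l=0$, because $nb^4\ge1$. When $l\ge1$, the definition of $\mathcal I$ gives

$$\rho_j^2\rho_l^3\ge\tau^2\rho_l^{1+2/\kappa}\ge\tau^{3+2/\kappa}\ge\tau/n,$$

so the fourth term is again at most $1/(n\tau)$. Summing over $\mathcal I$ by Minkowski's inequality, we obtain $\sum_iEB_i^2\le C\log^4n/(n\tau)=\Sigma^2$.

The $B_i$ with even $i$ are independent, as are those with odd $i$. Apply Lemma 2 to each group. The definition of $\tau$ gives $a^{-1/\nu}/(n\tau)\le a^2$, so $\Sigma\sqrt{x_n}\le Ca\log^3n$. With probability tending to one, $|\hat\Gamma-\Gamma|\le Ca\log^3n$ for all pairs of candidates. This proves (5.2). $\square$
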